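# Reinforcement Learning with Realizable Value Functions: A PAC-MDP Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which function classes support sample-efficient reinforcement learning when the only assumption is that the class represents the optimal action-value function. We answer this for all classes whose outputs may be passed through known monotone transformations, such as clipping to an admissible heuristic. Such a class has polynomial sample complexity of exploration if and only if its metric entropy and its *descent dimension* are polynomial. The descent dimension counts how often the best admissible heuristic derived from the class can be lowered. Small average loss is attainable in polynomially many steps if and only if the *peak number* and the sequential fat-shattering dimension of the class are polynomial. The upper bounds hold for every class and for arbitrary stochastic dynamics. They need no Bellman completeness, low-rank structure, resets or simulator.

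**Keywords:** reinforcement learning, PAC-MDP, function approximation, realizability, admissible heuristics

## 1. Introduction

A reinforcement-learning algorithm is PAC-MDP if, with high probability, it behaves near-optimally on all but polynomially many timesteps. Strehl, Li and Littman (2009) developed this theory for lookup tables and asked for an extension to state spaces that require generalization. Their Delayed Q-learning algorithm suggests a route. It starts from an upper bound on the optimal action values $Q^*$, called an admissible heuristic, and lowers it a bounded number of times. It never learns the transitions.

The corresponding problem with generalization gives the agent a class of functions containing $Q^*$, and no other information. This assumption is called *realizability*. It suffices for state aggregation but not for linear functions. General positive results have therefore added assumptions on the dynamics. This paper identifies the properties of the function class that make such assumptions unnecessary.

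The rest of this section states the results, defines the problem and reviews related work. Section 2 describes two algorithms and Section 3 analyzes them. Section 4 proves the lower bounds.

### 1.1 Main Results

We normalize values to $[0,1]$. The agent is told that

$$Q^*(s,a)=\psi_{s,a}\big(f(z_{s,a})\big)$$

for an unknown $f$ in a class $\mathcal F$. The features $z_{s,a}$ are known. So are the *links* $\psi_{s,a}$, which are nondecreasing and 1-Lipschitz. Identity links give ordinary realizability. Other links shrink the output, shift it, or clip it to known bounds. A class is *learnable* if a single polynomial bound holds for all features, links and dynamics.

A sequence $(z_1,f_1),(z_2,f_2),\ldots$ is an *$\eta$-descent* if

$$f_j(z_i)\le f_i(z_i)-\eta\qquad\text{for all } j>i .$$

It is an *$\eta$-peak family* if the same inequality holds for all $j\ne i$. Let $d(\eta)$ and $k^+(\eta)$ be the greatest lengths of such sequences. Let $\ln N(\eta)$ be the metric entropy in the supremum norm. Let $\sigma(\eta)$ be the sequential fat-shattering dimension, the real-valued version of Littlestone's mistake bound.

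**Theorem 1** *Let $\mathcal F_1,\mathcal F_2,\ldots$ be any sequence of classes.*

*(a) The sequence is PAC-MDP learnable if and only if $d(\eta)$ and $\ln N(\eta)$ for $\mathcal F_n$ are bounded by a polynomial in $n$ and $1/\eta$.*

*(b) It is learnable in average loss if and only if $k^+(\eta)$ and $\sigma(\eta)$ for $\mathcal F_n$ are bounded by a polynomial in $n$ and $1/\eta$.*

For accuracy $\varepsilon$, confidence $\delta$ and discount factor $\gamma$, the upper bound in (a) is

$$O\left(\frac{d}{\varepsilon^3(1-\gamma)^5}\,\ln^2\frac{2Nd}{\varepsilon\delta(1-\gamma)}\right),\tag{1}$$

with $d$ and $N$ evaluated at a scale of order $\varepsilon(1-\gamma)^2$. It does not depend on the numbers of states and actions. The lower bound is also linear in the descent dimension, at a coarser scale. It holds for each class separately and for randomized algorithms, and it uses two actions and a horizon logarithmic in $d$.

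The theorem has three consequences, based on the examples in Section 1.4.

- If $Q^*$ is the *maximum* of $n$ small tables, each using its own abstraction, then learning takes polynomially many samples. The *minimum* and the *average* of such tables are not learnable.
- A PAC-MDP guarantee implies small average loss (Strehl and Littman, 2008), but the converse fails. Thresholds on $2^n$ points separate the two notions.
- A class is learnable in average loss for all discount factors exactly when it is learnable for $\gamma=0$, that is, as a contextual bandit.

The results have three limits. The lower bounds use links, so for a class used only with identity links we prove sufficiency but not necessity. The algorithms are not computationally efficient in general. The exponents are not optimized, and on tables they are worse than those of specialized methods.

### 1.2 Markov Decision Processes

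An MDP has a countable state space, a set of $A$ actions, random rewards in $[0,1]$, and a discount factor $\gamma\in[0,1)$. The agent follows one infinite trajectory. At timestep $t$ it sees $s_t$, chooses $a_t$ and receives $r_t$. We write $x_t=(s_t,a_t)$, and $\mathcal H_t$ for the history through $s_t$.

Returns are multiplied by $1-\gamma$, so that

$$Q^*(s,a)=\mathbf E[(1-\gamma)r+\gamma V^*(s')],\qquad V^*(s)=\max_aQ^*(s,a).$$

An algorithm maps histories to distributions over actions. Define its action gap and its shortfall by

$$\Gamma_t=V^*(s_t)-Q^*(x_t),\qquad Y_t=V^*(s_t)-(1-\gamma)\,\mathbf E\Big[\sum_{j\ge0}\gamma^jr_{t+j}\,\Big|\,\mathcal H_t\Big].$$

Both lie in $[0,1]$, and the Bellman equation gives

$$Y_t=\mathbf E[\Gamma_t+\gamma Y_{t+1}\mid\mathcal H_t].\tag{2}$$

Throughout, $\varepsilon,\delta\in(0,1)$, $\eta\in(0,1]$ and $[u]_+=\max(u,0)$.

### 1.3 Function Classes and Admissible Heuristics

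Let $\mathcal F$ be a nonempty set of functions from a set $\mathcal Z$ to $[0,1]$.

**Definition 2** *A **representation** assigns to each state-action pair $x$ a feature $z_x\in\mathcal Z$ and a nondecreasing 1-Lipschitz link $\psi_x:[0,1]\to[0,1]$. Write $Q_f(x)=\psi_x(f(z_x))$. An MDP is **realizable** if $Q^*=Q_f$ for some $f\in\mathcal F$.*

A known admissible heuristic $U\ge Q^*$ is expressed by the link $\psi_x(u)=\min(u,U(x))$. The pointwise maximum of any set of hypotheses containing $Q^*$ is itself admissible. A descent records successive reductions of this maximum.

### 1.4 Dimensions and Examples

**Definition 3** *For a class $\mathcal F$ and a scale $\eta$:*

- *The **descent dimension** $d(\eta)$ and the **peak number** $k^+(\eta)$ are as defined in Section 1.1.*
- *The **pit number** $k^-(\eta)$ is the greatest length of a sequence with $f_j(z_i)\ge f_i(z_i)+\eta$ for all $j\neq i$.*
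- *$N(\eta)$ is the greatest size of a subset whose pairwise supremum distances exceed $\eta$.*
- *Every nonempty $\mathcal V\subseteq\mathcal F$ has **depth** at least $0$. It has depth at least $j+1$ if, for some $z$ and $y$, both $\{f\in\mathcal V:f(z)\le y\}$ and $\{f\in\mathcal V:f(z)\ge y+\eta\}$ have depth at least $j$. The depth of $\mathcal F$ is $\sigma(\eta)$.*

Links do not increase distances. They also create no descents or peak families, because $Q_g(x)\le Q_f(x)-\eta$ implies $g(z_x)\le f(z_x)-\eta$.

*Maxima of tables.* Let $f(z)=\max_{i\le n}w_i(z_i)$, where each table $w_i$ has $S$ entries. Charge each term of a descent to an entry that attains its maximum. Between two terms charged to the same entry, that entry falls by at least $\eta$. Hence $d(\eta)\le nS(1+1/\eta)$. Also $\ln N(\eta)\le nS\ln(1+1/\eta)$. Both are polynomial, although the common refinement of the tables has $S^n$ cells. The same argument covers max-plus linear functions $\max_i(w_i+\phi_i(z))$ with bounded weights.

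*Minima and averages of tables.* For $v\in\{0,1\}^n$, let $w_i(u)=\mathbf 1[u=v_i]$. The resulting function equals $1$ at $v$ and is at most $1-1/n$ elsewhere. Hence $d(1/n)\ge k^+(1/n)\ge2^n$. Tile coding is an average of tables.

*Parities.* For linear functions $\mathbb F_2^n\to\{0,1\}$, the points of a descent other than the last are linearly independent. Hence $d\le n+1$, and $N\le 2^n$.

*Thresholds.* For $f_i(z)=\mathbf 1[z\ge i]$ with $i,z\in\{1,\ldots,2^n\}$, we have $d=2^n$, $k^+=1$ and $\sigma=n$.

### 1.5 Learning Models

We consider only the number of samples.

**Definition 4** *(Kakade, 2003) Timestep $t$ is a **mistake** if $Y_t>\varepsilon$. Let $\zeta_{\mathcal F}(\varepsilon,\delta,\gamma)$ be the least $\zeta$ such that, for every representation, some algorithm makes at most $\zeta$ mistakes with probability at least $1-\delta$ in every realizable MDP. A sequence $(\mathcal F_n)$ is **PAC-MDP learnable** if $\zeta_{\mathcal F_n}$ is bounded by a polynomial in $n$, $1/\varepsilon$, $1/\delta$ and $1/(1-\gamma)$.*

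**Definition 5** *The **average loss** after $T$ steps is $\frac1T\sum_{t\le T}(V^*(s_t)-r_t)$. A sequence $(\mathcal F_n)$ is **learnable in average loss** if, for every representation, there are an algorithm and a time $T$ such that this loss is at most $\varepsilon$ with probability at least $1-\delta$ in every realizable MDP. The time $T$ must be bounded by a fixed polynomial in $n$, $\ln A$, $1/\varepsilon$, $1/\delta$ and $1/(1-\gamma)$.*

After normalization, this loss differs from that of Strehl and Littman (2008) by at most $1/((1-\gamma)T)$.

### 1.6 Related Work

The tabular bounds of Strehl et al. (2009) were sharpened by Szita and Szepesvári (2010), Lattimore and Hutter (2012) and Zhang et al. (2021).

Realizability and finite eluder dimension suffice in *deterministic* systems (Wen and Van Roy, 2013). This does not extend to stochastic systems, where linear realizability can require exponentially many samples (Weisz et al., 2021; Wang et al., 2021). For arbitrary stochastic dynamics, the closest positive results are regret bounds for aggregated states (Dong et al., 2019, 2022) and for Lipschitz values (Song and Sun, 2019). Tabular games with an unobserved opponent are related, since they also offer no fixed model to learn (Tian et al., 2021; Liu et al., 2026).

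General theories restrict the class and the dynamics jointly, through Bellman rank (Jiang et al., 2017), the Bellman eluder dimension (Jin et al., 2021) or the decision-estimation coefficient of a model class (Foster et al., 2021). We know of no earlier characterization for stochastic MDPs in terms of the value class alone.

Descents are a one-sided version of eluder sequences (Russo and Van Roy, 2013). For Boolean classes they are essentially the semi-ladders of Fabiański et al. (2019). Peaks and pits are one-sided versions of the stars of Hanneke and Yang (2015). The dimension $\sigma$ and the expert construction in Lemma 14 follow Littlestone (1988), Ben-David et al. (2009) and Rakhlin et al. (2015). The stability step in that lemma adapts the certificates of Hellerstein et al. (1996).

Algorithm 1 combines the reweighting method of Clarkson (1995) with cumulative-sum tests (Page, 1954). Algorithm 2 uses Hedge (Freund and Schapire, 1997). Its offsets resemble the balanced points of Chen et al. (2024), and its bonus for ignored hypotheses resembles apple tasting (Helmbold et al., 2000). Our entropy lower bound is modeled on the $\ln S$ factor in Theorem 26 of Strehl et al. (2009).

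## 2. Algorithms

Delayed Q-learning waits for many visits to a pair before lowering its value. In a large MDP a pair may never recur, and the most optimistic hypothesis may change at every step. Both algorithms below therefore divide the responsibility for each prediction among many hypotheses.

### 2.1 Delayed Elimination

Set

$$\eta=\frac{\varepsilon(1-\gamma)^2}{20},\quad d=d(\eta),\quad N=N(\eta/2),\quad \alpha=\frac1{3d},\quad\theta=\frac{8\eta}{1-\gamma}.$$

Let $m$ be the least positive integer such that, with $\Lambda=\frac1{8\eta}\ln\frac{4Nm}{\delta}$,

$$\eta m>1+\Lambda+3d(\Lambda+2)\big(1+3\ln (2N)\big).\tag{3}$$

Then $m=O\big(d\eta^{-2}\ln^2\frac{2Nd}{\eta\delta}\big)$. Let $\mathcal G$ consist of the functions $Q_f$ for $f$ in an $\eta/2$-net of $\mathcal F$, chosen as a subset of size at most $N$.

**Algorithm 1** (Delayed Elimination)

Start with $\mathcal G_1=\mathcal G$, weights $\mu(g)=1$, and counters $C(h,g)=0$ for $h,g\in\mathcal G$. For $t=1,2,\ldots$:

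1. Let $U_t=\max_{g\in\mathcal G_t}g$. Choose $a_t$ to maximize $U_t(s_t,\cdot)$, and put $u_t=U_t(x_t)$.
2. Let $B_t=\{g\in\mathcal G_t:g(x_t)>u_t-\eta\}$. While $\mu(B_t)<\alpha\mu(\mathcal G_t)$, double every weight in $B_t$.
3. Let $p_t$ be $\mu$ normalized on $\mathcal G_t$. Put $w_t(g)=\alpha\,\mathbf 1[g\in B_t]/p_t(B_t)$.
4. Each $h\in\mathcal G$ *flags* step $t$ if $u_t-h(x_t)>\theta$ and $h$ has flagged fewer than $m$ steps.
5. If $t>1$, let $D_{t-1}=u_{t-1}-(1-\gamma)r_{t-1}-\gamma u_t$. For every $h$ that flagged step $t-1$ and every $g$, set
$$C(h,g)\leftarrow\big[C(h,g)+w_{t-1}(g)(D_{t-1}-4\eta)\big]_+ .$$
6. Put $\mathcal G_{t+1}=\{g\in\mathcal G_t:\max_hC(h,g)<\Lambda\}$ and execute $a_t$.

If no hypothesis remains, the algorithm acts arbitrarily.

The set $B_t$ contains the hypotheses that back the optimistic prediction, and $w_t(g)\in[0,1]$ is the stake of $g$ in that prediction. Overestimates at some steps can be masked by negative errors at others. For this reason each $h$ keeps a separate account of the steps at which it considers the prediction much too high.

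### 2.2 Offset Hedge

The second algorithm may ignore rare optimistic hypotheses for a while, and it raises their weights in return. Set

$$\eta=\frac{\varepsilon(1-\gamma)}{40},\quad k=k^+(\eta/3),\quad\sigma=\sigma(\eta/3),\quad\alpha=\frac{\varepsilon\eta}{4k},\quad \ell=\lceil1/\eta\rceil .$$

The algorithm runs for $E$ epochs of $\ell$ steps. It uses the finite set of experts constructed in Lemma 14. Before each epoch, every expert announces a function from pairs to $[0,1]$.

**Algorithm 2** (Offset Hedge)

Give every expert weight $1$. For $e=1,\ldots,E$:

1. Let $p_e$ be the distribution that the weights induce on the distinct announced functions.
2. Compute offsets $c_e(g)\ge0$ by Lemma 13. Put $U_e=\max_g(g-c_e(g))$ and $V_e(s)=\max_aU_e(s,a)$.
3. Act greedily with respect to $U_e$ for $\ell$ steps. At each step record
$$B_t=\{g:g(x_t)-c_e(g)>U_e(x_t)-2\eta\},\qquad w_t(g)=\frac{\alpha\,\mathbf 1[g\in B_t]}{p_e(B_t)},$$
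and $D_t=V_e(s_t)-(1-\gamma)r_t-\gamma V_e(s_{t+1})$.
4. Multiply the weight of each expert that announced $g$ by $\exp(-\eta\lambda_e(g))$, where
$$\lambda_e(g)=\frac1\ell\sum_{t\text{ in epoch }e}w_t(g)(D_t-5\eta)-\alpha(1-\gamma)\mathbf 1[c_e(g)>0].$$

## 3. Analysis

We begin with three general tools and then analyze each algorithm.

### 3.1 General Framework

Let $\xi_t=Q^*(x_t)-(1-\gamma)r_t-\gamma V^*(s_{t+1})$. Given $\mathcal H_t$ and $a_t$, this variable has mean zero and lies in an interval of length one.

**Lemma 6** *Let $w_t\in[0,1]$ be determined by $\mathcal H_t$ and $a_t$. For either choice of sign and any $\Lambda>0$,*

$$\Pr\Big(\exists T:\ \sum_{t\le T}w_t(\pm\xi_t-\eta)\ge\Lambda\Big)\le e^{-8\eta\Lambda}.$$

**Proof** By Hoeffding's lemma, the conditional expectation of $\exp(\pm8\eta w_t\xi_t)$ is at most $\exp(8\eta^2w_t)$. So $\exp\big(8\eta\sum_{t\le T}w_t(\pm\xi_t-\eta)\big)$ is a supermartingale. Apply Ville's maximal inequality. ■

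**Lemma 7** *For any algorithm, let $\nu$ be the number of steps with $\Gamma_t>(1-\gamma)\varepsilon/2$. With probability at least $1-\delta$, the number of mistakes is at most*

$$\frac4{\varepsilon(1-\gamma)}\Big(\nu+1+\frac{2\ln(1/\delta)}{1-\gamma}\Big).$$

**Proof** Put $Z_t=[Y_t-\varepsilon/2]_+$ and $W_t=\mathbf 1[\Gamma_t>(1-\gamma)\varepsilon/2]+\gamma Z_{t+1}$. Equation 2 gives $Z_t\le\mathbf E[W_t\mid\mathcal H_t]$.

Let $\rho=(1-\gamma)/2$. Since $W_t\in[0,2]$, we have $e^{-\rho W_t}\le1-\rho(1-\rho)W_t$. Therefore $\exp\big(\rho\sum_{t\le T}((1-\rho)Z_t-W_t)\big)$ is a supermartingale. With probability at least $1-\delta$, for all $T$,

$$(1-\rho)\sum_{t\le T}Z_t\le\nu+\gamma\sum_{t\le T}Z_t+1+\frac{\ln(1/\delta)}\rho .$$

The result follows because $1-\rho-\gamma=\rho$ and every mistake has $Z_t>\varepsilon/2$. ■

The third tool is a weighted form of Turán's theorem.

**Lemma 8** *Let $X$ be a nonempty finite set with positive weights of total $P$. Suppose each $g\in X$ has a set $R(g)\subseteq X$ that contains $g$ and has weight less than $\alpha$. Then $X$ has a subset of more than $P/(2\alpha)$ elements in which $h\notin R(g)$ for all $g\neq h$.*

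**Proof** Call $g$ and $h$ neighbors if $h\in R(g)$ or $g\in R(h)$. In any nonempty subset, the weighted average of the neighborhood weights is less than $2\alpha$. Select an element whose neighborhood has weight less than $2\alpha$, delete that neighborhood, and repeat. ■

### 3.2 Analysis of Delayed Elimination

#### 3.2.1 Computational Complexity

The algorithm keeps at most $N^2$ counters, and its time per step is polynomial in $N$, $A$ and $d$. Time polynomial in $d$ and $\ln N$ is unlikely to be possible for all classes. For parities with $\gamma=0$, it would give an efficient method for learning parity with noise.

#### 3.2.2 Sample Complexity

The guarantee also tolerates a small approximation error.

**Theorem 9** *Let $\eta$, $d$ and $N$ be as in Section 2.1, with $d$ and $N$ finite. Suppose $\|Q^*-Q_f\|_\infty\le\eta/2$ for some $f\in\mathcal F$. With probability at least $1-\delta$, the number of mistakes of Delayed Elimination is bounded by Equation 1.*

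The main step is to show that $p_t$ moves very little over the whole run. The next two lemmas hold on every trajectory on which some hypothesis survives.

**Lemma 10** *The total variation distances satisfy $\sum_t\|p_{t+1}-p_t\|_{\rm TV}\le3\ln(2N)$.*

**Proof** Consider the first $J$ doublings. At the $j$th, let $x^j$ be the current pair, and let $g^j$ be a surviving hypothesis with the largest value there. Form a graph by joining $i<j$ whenever the weight of $g^j$ was doubled at the $i$th doubling.

If $i<j$ are not joined, then $g^j$ was alive at the $i$th doubling but was not a backer. Thus $g^j(x^i)\le g^i(x^i)-\eta$. Every independent set of the graph is therefore a descent and has size at most $d$.

A doubling multiplies the surviving weight by at most $e^\alpha$. So the weight of $g^j$ is at most $Ne^{\alpha J}$, and $j$ has at most $\log_2N+\alpha J/\ln2$ earlier neighbors. Greedy coloring gives

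$$J\le d\,\big(\log_2(2N)+\alpha J/\ln2\big)\le d\log_2(2N)+J/2 .$$

Hence $\alpha J\le\frac23\log_2(2N)\le\ln(2N)$. This bounds the total number of doublings, which we now call $J$.

Each doubling moves the normalized weights by at most $\alpha$. Eliminating a fraction $\beta$ of the surviving weight moves them by $\beta\le-\ln(1-\beta)$. The surviving weight is initially at most $N$ and is always at least $1$. So the eliminations contribute at most $\ln N+\alpha J$. The total is at most $\ln N+2\alpha J\le 3\ln(2N)$. ■

**Lemma 11** *For every $h\in\mathcal G$, the set $I$ of steps flagged by $h$ satisfies*

$$\sum_{t\in I}(D_t-4\eta)\le3d(\Lambda+2)\big(1+3\ln(2N)\big).$$

**Proof** An update raises a counter by at most $1$. After a counter first reaches $\Lambda$, at most one more update has a nonzero stake. So all counters lie in $[0,\Lambda+2]$.

List $I$ as $t_1<\cdots<t_q$. Let $C_i$ be the vector $C(h,\cdot)$ after the update for step $t_i$, with $C_0=0$. Then $C_i-C_{i-1}\ge w_{t_i}(D_{t_i}-4\eta)$ coordinatewise. Since $\langle p_t,w_t\rangle=\alpha$,

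$$\alpha\sum_{t\in I}(D_t-4\eta)\le\sum_{i\le q}\langle p_{t_i},C_i-C_{i-1}\rangle=\langle p_{t_q},C_q\rangle+\sum_{i<q}\langle p_{t_i}-p_{t_{i+1}},C_i\rangle .$$

By Lemma 10, the right side is at most $(\Lambda+2)(1+3\ln(2N))$. ■

**Proof (of Theorem 9)** Fix $g^*\in\mathcal G$ with $\|g^*-Q^*\|_\infty\le\eta$. We apply Lemma 6 in two ways.

- For each $h\in\mathcal G$ and $i\le m$, take the plus sign. Use weight $w_t(g^*)$ on the steps flagged by $h$ from its $i$th flag onward, and weight zero elsewhere.
- Take the minus sign. Use weight one on the steps flagged by $g^*$, and weight zero elsewhere.

All these weights are determined by $\mathcal H_t$. There are at most $Nm+1$ applications, so with probability at least $1-\delta/2$ all the sums stay below $\Lambda$. Assume this event.

*Admissibility.* We show by induction that $g^*$ is never eliminated. Suppose $g^*\in\mathcal G_t$, and consider $j<t$ with $w_j(g^*)>0$. Then

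$$u_j<Q^*(x_j)+2\eta\qquad\text{and}\qquad u_{j+1}\ge V^*(s_{j+1})-\eta .$$

Hence $D_j-4\eta\le\xi_j-\eta$. Each counter $C(h,g^*)$ is either zero or a sum of terms $w_j(g^*)(D_j-4\eta)$ over consecutive flags of $h$. It is therefore below $\Lambda$, and $g^*\in\mathcal G_{t+1}$.

*Accuracy.* Suppose that $g^*$ flags $m$ steps, and let $I$ be the set of these steps. Put $\Delta_t=u_t-g^*(x_t)$ and $b_t=[\Delta_t-\theta]_+$. Since $g^*(x_{t+1})\le V^*(s_{t+1})+\eta$, each $t\in I$ satisfies

$$D_t\ge\Delta_t-\gamma\Delta_{t+1}+\xi_t-2\eta\ge(1-\gamma)\theta+b_t-b_{t+1}+\xi_t-2\eta .$$

Before the last flag, $b_t$ vanishes outside $I$. So $\sum_{t\in I}(b_t-b_{t+1})\ge-1$. We also have $\sum_{t\in I}\xi_t\ge-\eta m-\Lambda$ and $(1-\gamma)\theta=8\eta$. Together these give

$$\sum_{t\in I}(D_t-4\eta)\ge\eta m-1-\Lambda .$$

This contradicts Lemma 11 and Equation 3. So fewer than $m$ steps have $\Delta_t>\theta$.

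At every other step,

$$\Gamma_t\le(u_t+\eta)-(g^*(x_t)-\eta)\le\theta+2\eta\le(1-\gamma)\varepsilon/2 .$$

Lemma 7, with confidence $\delta/2$ and $\nu<m$, completes the proof. ■

The proof shows that $u_t\ge V^*(s_t)-\eta$. So $d$ may be replaced by any known bound on the length of descents whose terms satisfy $Q_{f_i}(s_i,a_i)\ge V^*(s_i)-\eta$. Consider a table clipped to a heuristic $U$. A pair can occur in such a descent only if $U(s,a)\ge V^*(s)-\eta$, and then at most $2+[U(s,a)-V^*(s)]_+/\eta$ times. These correspond to the two heuristic-dependent quantities of Strehl et al. (2009).

### 3.3 Analysis of Offset Hedge

In this subsection the parameters are those of Section 2.2, with $k$ and $\sigma$ finite.

**Theorem 12** *For a suitable $E$, in every realizable MDP, Offset Hedge has average loss at most $\varepsilon$ with probability at least $1-\delta$ after*

$$T=E\ell=\tilde O\left(\frac{k(1+\sigma)}{\varepsilon^5(1-\gamma)^4}\right)$$

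*steps. The notation hides logarithms of the displayed quantities, $A$ and $1/\delta$.*

The first lemma says that lowering a small fraction of the hypotheses gives every optimistic prediction many backers.

**Lemma 13** *Let $p$ be a distribution with full support on a finite set of $[0,1]$-valued functions that has no $\eta$-peak family larger than $k$. There are offsets $c(g)\in[0,1]$ with $p\{c>0\}\le\varepsilon/2$ such that $U=\max_g(g-c(g))$ satisfies*

$$p\{g:g(x)-c(g)>U(x)-2\eta\}\ge\alpha\qquad\text{for every }x.\tag{4}$$

**Proof** Start with $c=0$. While Equation 4 fails at some $x$, choose a $g$ attaining $U(x)$, increase $c(g)$ by $\eta$, and set $x_g=x$. We maintain two invariants. All offsets are at most $1$, and every $g$ with $c(g)>0$ satisfies

$$p\{h:h(x_g)-c(h)>g(x_g)-c(g)-\eta\}<\alpha .$$

The second invariant holds immediately after $c(g)$ is increased. Increasing other offsets preserves it.

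Among functions with the same positive offset, the offsets cancel in this inequality. By Lemma 8 these functions have total probability less than $2\alpha k$, since otherwise they would contain a peak family larger than $k$. There are at most $1/\eta$ positive offset values. Hence $p\{c>0\}\le2\alpha k/\eta=\varepsilon/2$.

The functions with offset zero thus have probability at least $1/2>\alpha$. When Equation 4 fails at $x$, one of them is at most $U(x)-2\eta$ there. This gives $0\le1-c(g)-2\eta$ for the chosen $g$, so the first invariant is preserved. The offsets are bounded, so the process ends. ■

The next lemma replaces an infinite class by finitely many experts without creating large peak families.

**Lemma 14** *There is a set of $N'$ experts, with $\ln N'=O(\sigma\ln(EkA/\eta))$, that has the following properties.*

1. *The announced functions contain no $\eta$-peak family larger than $k$.*
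2. *If $Q^*=Q_{f^*}$, there are functions $g^*_e$, each determined by $f^*$ and the history before epoch $e$, such that on every trajectory some expert announces $g^*_1,\ldots,g^*_E$.*
3. *In all but at most $\sigma$ epochs, $|g_e^*-Q^*|\le\eta$ for every action at each of the $\ell+1$ states seen in the epoch.*

**Proof** Put $\eta'=\eta/3$, and cover $[0,1]$ by the bins $[j\eta',(j+1)\eta')$. For $\mathcal V\subseteq\mathcal F$ and a point $z$, call a bin *full* if requiring $f(z)$ to lie in it does not reduce the depth of $\mathcal V$ at scale $\eta'$. By the definition of depth, any two full bins are adjacent.

Let $h_{\mathcal V}(z)$ be the left endpoint of the highest full bin, or $0$ if there is none. If $f\in\mathcal V$ and $|f(z)-h_{\mathcal V}(z)|>\eta'$, then restricting to the bin of $f(z)$ reduces the depth.

Call $\mathcal V$ *stable* if, on every $k+1$ points, some member of $\mathcal F$ is within $\eta'$ of $h_{\mathcal V}$. For each unstable $\mathcal V$, fix $k+1$ points that witness the failure.

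An expert starts with $\mathcal V=\mathcal F$ and follows a list of at most $\sigma$ instructions. An instruction names an epoch, a point and a bin, and restricts $\mathcal V$ accordingly before that epoch. The point is named by its index among the current witnesses and the $(\ell+1)A$ features seen in the previous epoch. Invalid instructions are ignored. The expert announces $Q_{h_{\mathcal V}}$ if $\mathcal V$ is nonempty and stable, and a fixed $Q_f$ with $f\in\mathcal F$ otherwise. Counting the lists gives the bound on $N'$.

Suppose $k+1$ announced functions formed an $\eta$-peak family. Replace each by a member of $\mathcal F$ that is within $\eta'$ of it at the $k+1$ features. The result is an $\eta'$-peak family, contrary to the definition of $k$. This proves the first property.

To define $g_e^*$, start with $\mathcal V=\mathcal F$ and proceed as follows before each epoch. If $h_{\mathcal V}$ differs from $f^*$ by more than $\eta'$ at a feature seen in the previous epoch, restrict to the bin of $f^*$ at the first such feature. Then, while $\mathcal V$ is unstable, do the same at the first witness where the difference exceeds $\eta'$. Such a witness exists because $f^*\in\mathcal F$. Put $g_e^*=Q_{h_{\mathcal V}}$.

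Every restriction keeps $f^*$ and reduces the depth, so there can be at most $\sigma$ restrictions. This proves the other two properties. ■

**Proof (of Theorem 12)** By Lemma 13, $V_e$ and $w_t$ take values in $[0,1]$, and $\langle p_e,w_t\rangle=\alpha$. It follows that $|\lambda_e|\le3$ and $\langle p_e,\lambda_e^2\rangle\le9\alpha$. The usual analysis of Hedge, using $e^{-u}\le1-u+u^2$ for $|u|\le1$, gives

$$\sum_e\langle p_e,\lambda_e\rangle\le\sum_e\lambda_e(g_e^*)+\frac{\ln N'}\eta+9\alpha\eta E.\tag{5}$$

Let $\bar D_e$ be the mean of $D_t$ in epoch $e$. Since $(1-\gamma)p_e\{c_e>0\}\le20\eta$, the left side is at least $\alpha\sum_e(\bar D_e-25\eta)$.

Consider an epoch in which $g_e^*$ is accurate in the sense of Lemma 14, and write $c=c_e(g_e^*)$. If $w_t(g^*_e)>0$, then

$$V_e(s_t)\le Q^*(x_t)-c+3\eta\qquad\text{and}\qquad V_e(s_{t+1})\ge V^*(s_{t+1})-c-\eta .$$

Thus $D_t-5\eta\le\xi_t-\eta$. In the other epochs this inequality can fail by at most $2$.

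The stakes $w_t(g_e^*)$ are determined by the past, so Lemma 6 applies. Put $\chi_e=\mathbf 1[c_e(g_e^*)>0]$. With probability at least $1-\delta$,

$$\sum_e\lambda_e(g_e^*)\le\frac{\ln(1/\delta)}\eta+2\sigma-\alpha(1-\gamma)\sum_e\chi_e .$$

Substituting in Equation 5 yields

$$\sum_e\big(\bar D_e+(1-\gamma)\chi_e\big)\le34\eta E+\frac{\ln(N'/\delta)}{\alpha\eta}+\frac{2\sigma}\alpha .$$

Within an epoch, telescoping gives $\ell\bar D_e\ge(1-\gamma)\sum_t(V_e(s_t)-r_t)-1$. In accurate epochs, $V_e(s_t)\ge V^*(s_t)-\eta-\chi_e$. Therefore

$$\frac{1-\gamma}T\sum_{t\le T}\big(V^*(s_t)-r_t\big)\le36\eta+\frac1E\Big(\frac{\ln(N'/\delta)}{\alpha\eta}+\frac{3\sigma}\alpha\Big).$$

Take the least $E$ with $E\ge(\ln(N'/\delta)+\sigma)/(\alpha\eta^2)$. The right side is then at most $37\eta<(1-\gamma)\varepsilon$, and $E\ell$ has the stated order. ■

## 4. Lower Bounds

We now show that each parameter in Theorem 1 is necessary for every class. We begin with the sample complexity of exploration.

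**Theorem 15** *Let $K\ge1$ be an integer, $\gamma\ge1-1/(2K)$ and $\varepsilon<(1-\gamma)\eta/(32K)$. For every class $\mathcal F$,*

$$\zeta_{\mathcal F}(\varepsilon,1/8,\gamma)+1\ge\frac15\min\Big\{2^K,\ \max\big\{d(\eta),\sqrt{\ln N(2\eta)}\big\}\Big\}.$$

A randomized agent can try a doubtful action with small probability and incur no mistake. To prevent it from learning this way, we place the information at the end of a costly corridor.

Given $z\in\mathcal Z$ and a level $y$, define

$$\beta_f(z,y)=\min\{\eta,[f(z)-y]_+\},\qquad\tau=\eta/(16K).$$

The *corridor* for $(z,y)$ has states $1,\ldots,K$ and two actions.

- *Stop* pays $1/2$ and exits.
- *Go* at a state $j<K$ pays $1/2-\tau$ and moves to $j+1$.
- *Go* at state $K$ pays a Bernoulli reward of mean $1/2-\tau+\beta_f(z,y)/4$ and exits. We call this *completing* the corridor.

A corridor is *closed* if $\beta_f=0$ and *open* if $\beta_f=\eta$. A step in a corridor is *bold* if the algorithm chooses *go* with conditional probability at least $1/2$, and *timid* otherwise. An *error* is a bold step in a closed corridor or a timid step in an open one.

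We connect a finite list of corridors through waiting states. Each corridor exits to its own waiting state. There both actions move to the next corridor with probability $\kappa$ and otherwise stay. The last waiting state is absorbing. Let $P_f$ be the law of the trajectory when all rewards in waiting states are fair coin flips. Under $P_f$, the function $f$ affects only the rewards for completing corridors.

**Lemma 16** *Assume the conditions of Theorem 15, and let $\zeta=\zeta_{\mathcal F}(\varepsilon,1/8,\gamma)$ be finite. For every finite list of corridors, there are an algorithm and a $\kappa>0$ such that, for all $f\in\mathcal F$, the algorithm makes at most $\zeta$ errors with $P_f$-probability at least $3/4$.*

**Proof** We perturb the waiting rewards so that every waiting state has value exactly $1/2$. Working backward, let $v$ be the optimal value at the entrance of the next corridor. Give the waiting state a Bernoulli reward of mean

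$$\frac12-\frac{\gamma\kappa}{1-\gamma}\Big(v-\frac12\Big).$$

The Bellman equation then gives value $1/2$ there.

Inside a corridor, $Q^*(j,\text{stop})=1/2$ and $Q^*(j,\text{go})=1/2+(1-\gamma)b_j$, where

$$b_K=\beta_f/4-\tau,\qquad b_j=\gamma[b_{j+1}]_+-\tau .$$

Each action value is a fixed nondecreasing 1-Lipschitz function of $f(z)$. So all these MDPs are realizable under one representation, which does not depend on $\kappa$. Take the algorithm that Definition 4 provides for it.

In a closed corridor $b_j=-\tau$. In an open corridor $b_j\ge\gamma^K\eta/4-K\tau\ge\tau$, because $\gamma^K\ge1/2$. By Equation 2, every error has $Y_t\ge(1-\gamma)\tau/2>\varepsilon$ and is a mistake.

A waiting period has expected length $1/\kappa$, and the perturbation has Kullback–Leibler divergence $O(\kappa^2/(1-\gamma)^2)$ per step. For small enough $\kappa$, Pinsker's inequality puts the perturbed law within total variation $1/8$ of $P_f$, for all $f$. ■

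The next lemma shows that large entropy forces a long descent or a large pit family.

**Lemma 17** *If $d(\eta)$ and $k^-(\eta)$ are finite, then $\ln N(2\eta)\le d(\eta)\ln(4k^-(\eta))$.*

**Proof** Put $q=4k^-(\eta)$. Let $X\subseteq\mathcal F$ be finite, with pairwise distances exceeding $2\eta$. Write $U=\max_{f\in X}f$, and call $f$ *low* at $z$ if $f(z)\le U(z)-\eta$.

While at least $|X|/q$ members are low at some $z$, record $z$ and a maximizer there. Then replace $X$ by those low members and recompute $U$. The records form a descent, so there are at most $d(\eta)$ rounds. It suffices to show that the final $X$ has one member.

Suppose it has at least two. At most one member is within $2\eta$ of $U$ everywhere. So at least half of the members $f$ have a point $z_f$ with $f(z_f)<U(z_f)-2\eta$.

Apply Lemma 8 to these members, with weights $1/|X|$, with $\alpha=1/q$, and with $R(f)$ the set of those that are low at $z_f$. It yields a pit family of size greater than $q/4=k^-(\eta)$, a contradiction. ■

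The points of a pit family are distinct. In an MDP with $S$ states, Lemma 17 therefore bounds the entropy of $\{Q_f\}$ at scale $2\eta$ by $d(\eta)\ln(4SA)$. If logarithms of $SA$ are allowed in the bound, the descent dimension alone decides PAC-MDP learnability.

**Proof (of Theorem 15)** Write $\zeta=\zeta_{\mathcal F}(\varepsilon,1/8,\gamma)$. We may assume $4(\zeta+1)\le2^K$, since otherwise the claim holds.

*Descents.* Take a descent $(z_i,f_i)_{i\le q}$. Arrange $q$ blocks in order, where block $i$ consists of $\zeta+1$ corridors for $(z_i,f_i(z_i)-\eta)$. Under $f_i$, block $i$ is open and all earlier blocks are closed.

Let $G_i$ be the event that block $i$ contains a bold step before any completion reward in that block is observed. A block with no bold step has at least $\zeta+1$ timid steps. So, by Lemma 16, block $i$ contains a bold step with $P_{f_i}$-probability at least $3/4$. The probability of completing one of its corridors by timid steps alone is at most $(\zeta+1)2^{-K}\le1/4$. Hence $P_{f_i}(G_i)\ge1/2$.

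The laws $P_{f_i}$ and $P_{f_q}$ agree until the first completion reward in block $i$. Thus $P_{f_q}(G_i)\ge1/2$ as well. Under $f_q$, each event $G_i$ with $i<q$ produces an error. Taking the expectation of the number of these events gives

$$(q-1)/2\le\zeta+(q-1)/4 .$$

Therefore $d(\eta)\le4(\zeta+1)$.

*Pits.* Take a pit family $(z_i,f_i)_{i\le q}$. Use corridors of length one, for which the conditions of Lemma 16 still hold. Block $i$ consists of $2\zeta+1$ corridors for $(z_i,f_i(z_i))$. Under $f_i$, block $i$ is closed and all other blocks are open.

Now let $G_i$ be the event that block $i$ is the first block with a majority of timid steps. These events are disjoint. Under $f_i$, making at most $\zeta$ errors implies $G_i$, so $P_{f_i}(G_i)\ge3/4$.

Through the end of block $i$, the laws $P_{f_i}$ and $P_{f_q}$ differ in at most $2\zeta+1$ Bernoulli rewards. Each outcome of each reward has probability at least $1/4$. Hence

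$$1\ge\sum_iP_{f_q}(G_i)\ge\tfrac34\,q\,4^{-(2\zeta+1)} .$$

This gives $\ln(4k^-(\eta))\le5(\zeta+1)$. Lemma 17 now yields $\ln N(2\eta)\le20(\zeta+1)^2$. ■

For average loss, bandit constructions suffice.

**Theorem 18** *Let $\gamma=0$, $\varepsilon<\eta/4$ and $\delta<1/2$.*

1. *If $k^+(\eta)\ge q$, there is a representation with $q$ actions for which Definition 5 requires $T\ge q/2$.*
2. *If $\sigma(\eta)\ge q$, there is a representation with two actions for which it requires $T>q$.*

**Proof** For the first claim, take a peak family and a single state. Action $i$ pays $\beta_f(z_i,f_i(z_i)-\eta)$. Under $f_j$, action $j$ pays $\eta$ and all others pay zero. The average loss is $\eta$ unless the algorithm tries action $j$. For uniformly random $j$, it does so within $T$ steps with probability at most $T/q$.

For the second claim, unfold the definition of depth into a binary tree of depth $q$. Each internal node has a label $(z,y)$, and each leaf has a function consistent with its path. Use the nodes as states. At $(z,y)$, one action pays $\eta/2$ and the other pays $\beta_f(z,y)$. Both lead to the child on the path of $f$.

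Choose a leaf uniformly at random. At each step the algorithm then loses $\eta/2$ with conditional probability $1/2$, and otherwise loses nothing. If $T\le q$, its average loss is at least $\eta/4$ with probability at least $1/2$. ■

**Proof (of Theorem 1)** Sufficiency follows from Theorems 9 and 12.

For necessity in (a), put $\gamma=1-1/(2K)$ and $\varepsilon=\eta/(65K^2)$. By assumption, $\zeta=\zeta_{\mathcal F_n}(\varepsilon,1/8,\gamma)$ is polynomial in $n$, $K$ and $1/\eta$. So some $K=O(\ln(2n/\eta))$ satisfies $2^K>5(\zeta+1)$. Theorem 15 then bounds $d(\eta)$ and $\ln N(2\eta)$ by polynomials.

For necessity in (b), Theorem 18 bounds $\sigma(\eta)$ directly. It also shows that every $q\le k^+(\eta)$ is at most a fixed polynomial in $n$, $1/\eta$ and $\ln q$. This bounds $k^+(\eta)$ by a polynomial in $n$ and $1/\eta$. ■

## 5. Conclusion

We have characterized the value-function classes that can be learned from realizability alone when known monotone links are allowed. The mechanism behind Delayed Q-learning, an admissible heuristic that can be lowered only polynomially often, extends to every class with polynomial descent dimension and entropy. No algorithm is PAC-MDP for any other class. For average loss, the corresponding conditions are a small peak number and a small mistake bound.

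Three questions remain open: a characterization when only identity links are allowed, the optimal exponents in Equation 1, and computationally efficient algorithms for classes such as maxima of tables.
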